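# The Size of the Vanishing Curvature Plateau and the Limits of Adaptive Methods in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized networks that are deeper than wide start on a plateau where gradients and curvature are exponentially small. Orvieto et al. (2021) argued, on a symmetric network of width one, that RMSprop leaves this plateau in a time independent of depth. We determine how large the plateau is, and hence how far such a guarantee can be improved. For a scalar-output linear network of width $d$ and any depth $L\ge Cd$ with Gaussian Xavier initialization, the nearest global minimum is at distance $\Theta(d^{-5/2})$ per weight, $\Theta(d^{-3/2})$ per layer in spectral norm, and $\Theta(\sqrt{L/d^3})$ in Euclidean norm. Within a constant fraction of this distance, derivatives of all orders vanish exponentially in $L/d$. Thus no method with bounded coordinate updates escapes with cumulative learning rate $o(d^{-5/2})$. Small-step RMSprop attains this bound when the initial output has the sign of the target. The main tool is a lower bound on the gradient of the logarithm of the output that holds uniformly around the initialization.

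## 1 Introduction and related work

Xavier initialization preserves the mean square of the forward pass at every depth. Once depth exceeds width, however, the typical forward pass decays exponentially (Cohen and Newman, 1984; Hanin and Nica, 2020). Orvieto et al. (2021) observed that the Hessian vanishes along with the gradient. They described the resulting landscape as a plateau and proposed that adaptive methods succeed because they cross it quickly. Their derivative estimates concern the initial point, and their escape argument concerns a chain of equal positive weights.

This leaves open *how far the plateau extends*. The question matters because RMSprop moves each weight at roughly constant speed, so its escape time depends on distance rather than flatness.

The closest results are the lower bounds for gradient descent of Shamir (2019), for chains, and of Hu, Xiao and Pennington (2020), for widths $O(L^{1-\gamma})$. Both establish flatness on a ball of *exponentially small* radius, which one RMSprop step of ordinary size leaves. In the other direction, rescaling the layers by $1+\Theta(1/d)$ removes the exponential decay, as in the Lyapunov initialization of Kogler, Schwarz and Kittle (2026). This moves a typical layer by $\Theta(1/d)$ in spectral norm. We show that the true radius is $\Theta(d^{-3/2})$.

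The exponent $3/2$ has appeared in other regimes. In networks much wider than deep, $L^{-3/2}$ is a scale for stable perturbations (Allen-Zhu, Li and Song, 2019) and for learning rates (Jelassi et al., 2023). The exponent also governs resolvents of $R$-diagonal operators (Haagerup, Kemp and Speicher, 2010). Here the width is finite, the depth is unrestricted, and the output must change by an exponentially large factor, so linearizing the network does not suffice.

We make three contributions:

- We prove that the landscape is flat on a region whose radius per weight does not shrink with depth (Thm. 4).
- We show that a global minimum lies only a constant factor further away (Thm. 7).
- We deduce a lower bound for every method with bounded coordinate updates, and show that small-step RMSprop matches it at every width (Thm. 9).

## 2 Notation and setting

Fix unit vectors $a,b\in\mathbb R^d$. For a tuple $U=(U_1,\dots,U_L)$ of $d\times d$ matrices, let
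$$F(U)=b^\top U_L\cdots U_1a,\qquad f=\sqrt d\,F,\qquad \mathcal L=\tfrac12(1-f)^2 .$$
This is the linear model of Orvieto et al. with one data point, an input $\sqrt d\,a$ whose entries have mean square one, and target $1$. The forward and backward vectors are $x_\ell=U_\ell\cdots U_1a$ and $z_\ell=U_{\ell+1}^\top\cdots U_L^\top b$. Thus $F=z_\ell^\top x_\ell$ and $\nabla_\ell F=z_\ell x_{\ell-1}^\top$.

**Assumption 1 (Xavier initialization).** The initial tuple $W$ has i.i.d. $\mathcal N(0,1/d)$ entries. In particular, $\mathbb Ef(W)^2=1$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The norms $\|\cdot\|_p$ are entrywise. For a tuple $E$, put $\|E\|_{\rm op}=\max_\ell\|E_\ell\|$ and $\|E\|_*^2=\sum_\ell\|E_\ell\|^2$. Then
$$\|E\|_{\rm op}\le d\|E\|_\infty,\qquad \|E\|_2\le d\sqrt L\|E\|_\infty,\qquad \|E\|_*\le\min\{\|E\|_2,\sqrt L\|E\|_{\rm op}\}.\tag{1}$$
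The constants $c,C>0$ are absolute and may change between lines, while numbered constants are fixed. A subscript $\varepsilon$, as in $C_\varepsilon$ or $\Theta_\varepsilon$, allows dependence on the failure probability $\varepsilon$. No constant depends on $d$ or $L$. The letter $g$ denotes a standard Gaussian vector.

We first recall a standard computation.

**Proposition 2 (Forward pass statistics).** Let $m_s=\mathbb E(\chi_d^2/d)^s$. Then $m_{3/4}\le e^{-c/d}$ and $m_{-1/4}\le e^{C/d}$. If $L\ge d$, then with probability at least $1-\varepsilon$ we have $|f(W)|\ge e^{-C_\varepsilon L/d}$. The same bound holds for $\|z_\ell\|$ at $W$, for each fixed $\ell$.

*Proof.* For fixed $s>-1/2$,
$$m_s=(2/d)^s\,\Gamma(d/2+s)/\Gamma(d/2)=1+s(s-1)/d+O(d^{-2}).$$
Also $m_{3/4}<1$ for every $d$, by Jensen's inequality. Each layer multiplies the squared norm by an independent $\chi_d^2/d$, and $f(W)$ is $\|x_{L-1}\|$ times an independent standard Gaussian. Apply Markov's inequality to $|f(W)|^{-1/2}$ and $\|z_\ell\|^{-1/2}$. ∎

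## 3 The plateau in neural chains

At width one, the extent of the plateau can be computed directly.

**Proposition 3 (Radius on the chain).** For $d=1$ there is $r_*\in(0,1)$ such that, almost surely as $L\to\infty$, the quantity $\max_{\|E\|_\infty\le r}|f(W+E)|$ vanishes exponentially if $r<r_*$ and explodes exponentially if $r>r_*$.

*Proof.* The maximum is $\prod_\ell(|W_\ell|+r)$. Its exponential rate is $\mathbb E\log(|g_1|+r)$, which is continuous, strictly increasing, negative at $0$ and positive at $1$. ∎

**What changes with width.** On the chain, $x_\ell$ and $z_\ell$ are parallel. At width $d$ they are initially independent, so $\|x_\ell\|\|z_\ell\|$ is typically about $\sqrt d\,|F|$. To first order, moving each layer by $\delta$ therefore increases $\log|f|$ by $\delta\sqrt d$ per layer. Comparing this with the deficit of order $1/d$ per layer suggests the radius $d^{-3/2}$.

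This comparison is only a heuristic, and it could fail in either direction. Perturbations of different layers could reinforce each other. They could also align $x_\ell$ with $z_\ell$ and remove the factor $\sqrt d$. The next section controls both effects.

## 4 The plateau in MLPs of arbitrary width

We start with an inequality that holds on the whole parameter space.

**Theorem 4 (Uniform vanishing).** There are $c_1,C_1>0$ such that, with probability at least $1-Ce^{-cL/d}$, every real or complex tuple $E$ satisfies
$$|f(W+E)|\le\exp\big(C_1d^2\|E\|_*^2-2c_1L/d\big).$$

*Proof.* We enclose all perturbed forward passes in an ellipsoid, as in set-membership estimation (Schweppe, 1968). Let $\lambda=\alpha/d^2$ for a small absolute $\alpha\in(0,1)$, and define
$$M_0=aa^\top,\qquad M_\ell=W_\ell M_{\ell-1}W_\ell^\top+\lambda\tau_{\ell-1}I,\qquad \tau_\ell=\operatorname{tr}M_\ell .$$
We claim that the forward vectors of $W+E$ satisfy $x_\ell x_\ell^*\preceq p_\ell M_\ell$, where $p_\ell=\prod_{j\le\ell}(1+\|E_j\|^2/\lambda)$. Indeed, by induction and Cauchy–Schwarz, every $u\in\mathbb C^d$ satisfies
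$$|u^*x_\ell|\le\sqrt{p_{\ell-1}}\Big(\sqrt{u^*W_\ell M_{\ell-1}W_\ell^\top u}+\|E_\ell\|\|u\|\sqrt{\tau_{\ell-1}}\Big)\le\sqrt{p_\ell\,u^*M_\ell u}.$$
Hence
$$|f(W+E)|^2\le e^{\|E\|_*^2/\lambda}\,d\,b^\top M_Lb.\tag{2}$$

To show that $M_L$ is small, let $\Phi(M)=\mathbb E\|\xi\|^{3/2}$ for $\xi\sim\mathcal N(0,M)$. Put $\tau=\operatorname{tr}M$. Since $\|\xi\|^2/\tau$ is a convex combination of squared standard Gaussians, Jensen's inequality gives
$$c\tau^{3/4}\le\Phi(M)\le\tau^{3/4},\qquad \mathbb E\|\xi\|^{-1/2}\le C\tau^{-1/4}.$$
Condition on $M_{\ell-1}=M$. Applying Jensen's inequality to the isotropic part of $M_\ell$, and then $(s+t)^{3/4}\le s^{3/4}+ts^{-1/4}$, we obtain
$$\mathbb E\Phi(M_\ell)\le\mathbb E\big(\|W_\ell\xi\|^2+\lambda\tau d\big)^{3/4}\le(m_{3/4}+C\lambda d\,m_{-1/4})\Phi(M)\le e^{-c/d}\Phi(M),$$
provided $\alpha$ is small enough. So $\mathbb E\tau_{L-1}^{3/4}\le Ce^{-cL/d}$.

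Given the first $L-1$ layers, $d\,b^\top M_Lb$ has mean $(1+\lambda d)\tau_{L-1}$. Therefore $\mathbb E(d\,b^\top M_Lb)^{3/4}\le Ce^{-cL/d}$. By Markov's inequality, $d\,b^\top M_Lb\le e^{-4c_1L/d}$ with the stated probability when $c_1$ is small enough. Substitute this in (2). ∎

**Corollary 5 (Vanishing derivatives of all orders).** Let $\rho=\frac12\sqrt{c_1L/(C_1d^3)}$. On the event of Thm. 4, $|f(W+E)|\le e^{-c_1L/d}$ whenever $\|E\|_*\le2\rho$. Moreover, if $\|E\|_*\le\rho$, $\|V\|_2=1$ and $k\ge1$, then
$$|D^k\mathcal L(W+E)[V,\dots,V]|\le2\,k!\,\rho^{-k}e^{-c_1L/d}.$$

*Proof.* The first claim is immediate. For the second, apply Cauchy's estimate to the polynomial $s\mapsto\mathcal L(W+E+sV)-\frac12$ on $|s|\le\rho$. ∎

The case $k=2$ bounds every Hessian eigenvalue throughout the ball. The next result shows that, although $f$ is flat there, $\log|f|$ is steep. It remains steep for adversarially chosen perturbations, including those produced by training.

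**Theorem 6 (Uniform steepness in log scale).** There are $c_0>0$ and $\kappa_\varepsilon>0$ with the following property. Fix integers $1\le n\le d<L$. With probability at least $1-\varepsilon$, every real $U$ with
$$\|U-W\|_{\rm op}\le c_0n^{-3/2},\qquad e^{-L/n}\le|f(U)|\le e^L$$
satisfies
$$\sum_\ell\|\nabla_\ell f(U)\|_2\ge\kappa_\varepsilon L\sqrt n\,|f(U)|.\tag{3}$$
If $n\ge\sqrt d$, it also satisfies
$$\|\nabla f(U)\|_1\ge\kappa_\varepsilon Ld\sqrt n\,|f(U)|.\tag{4}$$

The proof is in App. A. Crossing this ball gains order $L/n$ in $\log|f|$, which exceeds the initial deficit when $n$ is a small constant multiple of $d$. This leads to the main result, proved in App. B.

**Theorem 7 (Size of the plateau).** Let $d\ge1$ and $L\ge C_\varepsilon d$. With probability at least $1-\varepsilon$, the distances from $W$ to the set $\mathcal Z=\{f=1\}$ of global minima satisfy
$$\operatorname{dist}_\infty(W,\mathcal Z)=\Theta_\varepsilon(d^{-5/2}),\quad \operatorname{dist}_{\rm op}(W,\mathcal Z)=\Theta_\varepsilon(d^{-3/2}),\quad \operatorname{dist}_2(W,\mathcal Z)=\Theta_\varepsilon\big(\sqrt{L/d^3}\big).$$

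In particular, the radius in Cor. 5 is optimal up to a constant. Rescaling to the critical variance moves the weights by order $\sqrt{L/d}$ in Euclidean norm, which is $d$ times further than the nearest minimum.

**Consequences for smaller variances.** The same tools determine the largest output on bigger balls (App. B.3).

**Theorem 8 (Growth beyond the plateau).** Let $L>d$ and $C_\varepsilon d^{-3/2}\le\delta\le c_0$. With probability at least $1-\varepsilon$,
$$\log\max_{\|E\|_{\rm op}\le\delta}|f(W+E)|=\Theta_\varepsilon(L\delta^{2/3}).$$

Suppose the variance is $e^{-2\gamma}/d$, with $C_\varepsilon/d\le\gamma\le c_\varepsilon$. Since $f(e^{-\gamma}W+E)=e^{-\gamma L}f(W+e^\gamma E)$, the spectral distance from that initialization to $\{|f|\ge1\}$ is $\Theta_\varepsilon(\gamma^{3/2})$.

## 5 Implications for optimization

RMSprop with parameter $\beta\in[0,1)$ uses the entrywise updates
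$$G_t=\nabla\mathcal L(U^t),\qquad \nu_t=\beta\nu_{t-1}+(1-\beta)G_t^2,\qquad U^{t+1}=U^t-\eta_tG_t/\sqrt{\nu_t},$$
with $\nu_{-1}=0$ and $0/0=0$. Each weight moves by at most $\Gamma\eta_t$, where $\Gamma=(1-\beta)^{-1/2}$. This bound also holds with stochastic gradients or an offset in the denominator.

**Theorem 9 (Optimal escape time).** Let $U^0=W$.

**(a)** On the event of Thm. 4, every sequence with $\|U^{t+1}-U^t\|_\infty\le\Gamma\eta_t$, for any $\Gamma>0$, satisfies $|f(U^T)|\le e^{-c_1L/d}$ as long as
$$\sum_{t<T}\eta_t\le c\,\Gamma^{-1}d^{-5/2}.$$
For gradient descent, the same conclusion holds as long as $\sum_{t<T}\eta_t\le cLd^{-3}e^{c_1L/d}$.

**(b)** Let $L\ge C_\varepsilon d$, and condition on $f(W)>0$, an event of probability $1/2$. With probability at least $1-\varepsilon$ the following holds. For every $\zeta\in(0,1)$ and every sufficiently small constant step size $\eta$, RMSprop reaches $|1-f(U^T)|\le\zeta$ at a step $T$ with
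$$\eta T\le C_{\varepsilon,\beta}\,d^{-5/2}.$$

*Proof.* For (a), inequality (1) shows that the sequence stays in $\|U-W\|_*\le2\rho$. For gradient descent, Cor. 5 bounds the gradient by $2\rho^{-1}e^{-c_1L/d}$ on the Euclidean ball of radius $\rho$, so the iterates stay in that ball. Part (b) follows from Prop. 2, Thm. 4 and Lemma 14 in App. B. ∎

**How much adaptivity can help.** Take $L=d^2$. A global minimum is then at Euclidean distance only $\Theta(d^{-1/2})$, yet gradient descent needs cumulative learning rate $e^{\Omega(d)}$. Small-step RMSprop needs $\Theta(d^{-5/2})$. A method with the same coordinate speed improves on this by at most a constant, even if it knows where the minimum is.

**Scope.** Like the chain argument of Orvieto et al., part (b) assumes the correct initial sign and measures elapsed time $\eta T$. The admissible $\eta$ may depend on $W,d,L,\beta,\zeta$, so it is not an iteration bound. Thm. 7 has no sign condition. Thm. 4 extends to several inputs and output coordinates by a union bound, while the upper bounds are proved for one input and one output.

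## 6 Conclusion and outlook

Under Xavier initialization, depth determines how flat the plateau is, while width alone determines its radius per weight, up to constants. That radius is $\Theta(d^{-5/2})$. It limits every method with bounded coordinate updates, and small-step RMSprop attains the limit. For ReLU networks, perturbations also change the activation gates, and our argument does not determine the radius. Matching upper bounds for targets of higher rank are a second open question.

## A Analysis of perturbed deep linear networks

We show that, on average over the layers, every admissible $x_\ell$ stays close to a subspace of dimension about $d/n$ determined by the *initial* earlier layers. The same holds for $z_\ell$ and the later layers. These two subspaces are independent, which prevents alignment. We use the Gram–Schmidt frames familiar from the study of Lyapunov exponents (cf. Newman, 1986).

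### A.1 Notation and basic estimates

The first lemma is a standard Gaussian moment comparison.

**Lemma 10 (From vectors to operator norms).** Let $X$ be a random matrix, $N$ a norm and $p\ge1$ an integer. Suppose $\mathbb EN(Xy)^{2p}\le(\sigma\|y\|)^{2p}$ for every fixed $y$. If $D$ is diagonal with entries in $[0,1]$ and $T=\operatorname{tr}D^2$, then
$$\mathbb E\|Dg\|^{2p}\le(T+2p)^p,\qquad \mathbb E\sup_{\|y\|\le1}N(XDy)\le\sigma\sqrt{e(2+T/p)}.$$

*Proof.* Gaussian integration by parts gives $\mathbb E\|Dg\|^{2p}\le(T+2p-2)\mathbb E\|Dg\|^{2p-2}$, which yields the first bound. Fix $X$ and let the unit vector $y_*$ attain the supremum. Jensen's inequality conditional on $g^\top y_*$ gives
$$\mathbb E_gN(XDg)^{2p}\ge(2p-1)!!\,N(XDy_*)^{2p}.$$
Average over $X$ and use $(2p-1)!!\ge(p/e)^p$. ∎

Let $Q_0$ be a fixed orthogonal matrix with first column $a$. Define successive QR decompositions $W_\ell Q_{\ell-1}=Q_\ell R_\ell$, with $R_\ell$ upper triangular and positive on the diagonal. The matrices $W_\ell Q_{\ell-1}$ are i.i.d. Gaussian. By the Bartlett decomposition, each $Q_\ell$ with $\ell\ge1$ is Haar distributed. The $R_\ell$ are i.i.d. with independent entries: $(R_\ell)_{ii}^2\sim\chi^2_{d-i+1}/d$, and the entries above the diagonal are $\mathcal N(0,1/d)$.

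Write $R_{\ell,j}=R_\ell\cdots R_{j+1}$, with $R_{\ell,\ell}=I$, and define
$$\Lambda=\operatorname{diag}\big(1+n(i-1)/d\big)_{i=1}^d .$$
Then $I\preceq\Lambda\preceq2nI$ and $\operatorname{tr}\Lambda^{-2}\le1+d/n\le2d/n$.

**Lemma 11 (Products of triangular factors).** Let $R=R_{j+t,j}$ with $t\ge1$, and let $D,T$ be as in Lemma 10. Then
$$\mathbb E\|RD\|\le C\sqrt{1+tT/d},\tag{5}$$
$$\mathbb E\|\Lambda^{5/4}RD\|\le C(n/t)^{5/4}\sqrt{1+tT/d}\qquad\text{if }t\le n.\tag{6}$$
In particular, a product of $t\ge0$ consecutive matrices $R_\ell$, or $W_\ell$, has expected norm at most $C_2\sqrt{t+1}$.

*Proof.* For $0\le i<d$, let $P_i$ project onto the coordinates greater than $i$. Triangularity gives $P_iR_\ell=P_iR_\ell P_i$. This block is distributed as the triangular factor of a $(d-i)\times(d-i)$ Gaussian matrix of variance $1/d$. So for fixed $y$, the quantity $\|P_iRy\|^2$ is distributed as $\|P_iy\|^2$ times $t$ independent copies of $\chi_{d-i}^2/d$. For $p=\lceil d/t\rceil$,
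$$\mathbb E\|P_iRy\|^{2p}\le\|y\|^{2p}\prod_{k=0}^{p-1}\Big(1+\frac{2k-i}d\Big)^t\le\big(e^{1-ti/d}\|y\|^2\big)^p .$$
Lemma 10 gives $\mathbb E\|P_iRD\|\le Ce^{-ti/(2d)}\sqrt{1+tT/d}$. The case $i=0$ is (5).

For (6), split the coordinates into bands $k\le t(i-1)/d<k+1$, with $k\ge0$. Band $k$ lies in the range of $P_{\lceil kd/t\rceil}$, and on it $\Lambda_{ii}\le(k+2)n/t$. Sum over the bands, using $\sum_k(k+2)^{5/4}e^{-k/2}<\infty$. ∎

### A.2 Forward pass

Set $c_0=1/(2C_2)$ and $\delta=c_0n^{-3/2}$. For a tuple $U$, put $y_\ell=Q_\ell^\top x_\ell$ and $h_\ell=\|\Lambda y_\ell\|$. The frames always come from $W$, whereas $x_\ell$ comes from $U$. Note that $y_0=e_1$ and $h_0=1$.

**Lemma 12 (Smoothing over $n$ layers).** There are random variables $A_\ell$, depending only on $W$, with $\mathbb EA_\ell\le C$, such that every $U$ with $\|U-W\|_{\rm op}\le\delta$ satisfies
$$\|\Lambda^{5/4}y_\ell\|\le A_\ell\,h_{\max(\ell-n,0)}\qquad(1\le\ell\le L).$$

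*Proof.* Fix $\ell$ and put $m=\max(\ell-n,0)$. We have $y_j=R_jy_{j-1}+u_j$ with $\|u_j\|\le\delta\|y_{j-1}\|$. Hence
$$y_k=R_{k,m}y_m+\sum_{j=m+1}^kR_{k,j}u_j.\tag{7}$$
Define $Y_m=1$ and, for $m<k\le\ell$,
$$Y_k=\|R_{k,m}\Lambda^{-1}\|+\delta\sum_{j=m+1}^k\|R_{k,j}\|Y_{j-1}.$$
By induction, $\|y_k\|\le Y_kh_m$. Since $R_{k,j}$ is independent of $Y_{j-1}$, Lemma 11 gives
$$\mathbb EY_k\le C+C_2\delta n^{3/2}\max_{m\le j<k}\mathbb EY_j=C+\tfrac12\max_{m\le j<k}\mathbb EY_j.$$
So all the $\mathbb EY_k$ are bounded by an absolute constant.

If $\ell\ge n$, put $B_\ell=\|\Lambda^{5/4}R_{\ell,m}\Lambda^{-1}\|$, which has bounded mean by (6) with $t=n$. If $\ell<n$, then $R_{\ell,0}y_0$ is a multiple of $e_1$, and we put $B_\ell=\|R_{\ell,0}e_1\|$, which has mean at most $1$. By (7), the claimed inequality holds with
$$A_\ell=B_\ell+\delta\sum_{j=m+1}^\ell\|\Lambda^{5/4}R_{\ell,j}\|Y_{j-1}.$$
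By independence and (6), using $\Lambda\preceq2nI$ for $j=\ell$, the second term has mean at most
$$C\delta n^{5/4}\sum_{t=0}^{n-1}(t+1)^{-3/4}\le C.\qquad∎$$

### A.3 Backward pass

Apply the same construction to $W_L^\top,\dots,W_1^\top$, starting from $b$. This gives frames $Q'_\ell$ that depend only on the layers after $\ell$, and norms $h'_\ell=\|\Lambda Q_\ell'^\top z_\ell\|$ with $h'_L=1$. It also gives variables $A'_\ell$ of bounded mean with
$$\|\Lambda^{5/4}Q_\ell'^\top z_\ell\|\le A'_\ell\,h'_{\min(\ell+n,L)}.$$
For $1\le\ell<L$, define
$$o_\ell=\|\Lambda^{-1}Q_\ell'^\top Q_\ell\Lambda^{-1}\|,\qquad q_\ell=\sup_{\|y\|\le1}\|Q_\ell\Lambda^{-1}y\|_4,$$
and define $q'_\ell$ in the same way from $Q'_\ell$. For every $U$,
$$|F(U)|\le o_\ell h_\ell h'_\ell,\qquad\|x_\ell\|_4\le q_\ell h_\ell,\qquad\|z_\ell\|_4\le q'_\ell h'_\ell.\tag{8}$$

**Lemma 13 (Overlap and spread).** We have $\mathbb Eo_\ell\le Cn^{-1/2}$. If $n\ge\sqrt d$, then $\mathbb Eq_\ell=\mathbb Eq'_\ell\le Cd^{-1/4}$.

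*Proof.* Use Lemma 10 with $D=\Lambda^{-1}$ and $p=\lceil d/n\rceil$, so that $T/p\le2$. If $\omega$ is uniform on the sphere, then $\mathbb EN(\omega)^{2p}\le d^{-p}\mathbb EN(g)^{2p}$ for every norm $N$.

By independence, $Q_\ell'^\top Q_\ell$ is Haar. For $o_\ell$ we may therefore take $\sigma^2=(T+2p)/d\le6/n$.

For $q_\ell$, the function $\|g\|_4$ is $1$-Lipschitz and has mean at most $(3d)^{1/4}$. By Gaussian concentration we may take $\sigma=C(d^{1/4}+\sqrt p)/\sqrt d$. Since $p\le2\sqrt d$, this is at most $Cd^{-1/4}$. ∎

### A.4 Gradient: proof of Theorem 6

For $1\le\ell<L$, let $Z_\ell$ be the maximum of $1$, $A_\ell$, $A'_\ell$ and $\sqrt n\,o_\ell$. If $n\ge\sqrt d$, also include $d^{1/4}q_\ell$ and $d^{1/4}q'_\ell$ in the maximum. Then $\mathbb EZ_\ell\le C$.

By Markov's inequality, with probability at least $1-\varepsilon$ the average of the $Z_\ell$ is at most $H=C/\varepsilon$. By AM–GM and $Z_\ell\ge1$, every subproduct of the $Z_\ell$ is then at most $H^L$. The rest of the proof is deterministic. Fix $U$ as in the theorem. Since $f(U)\ne0$, no $x_\ell$ or $z_\ell$ is zero.

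*Step 1: the weighted and Euclidean norms are comparable on average.* Hölder's inequality gives $h_\ell^5\le\|\Lambda^{5/4}y_\ell\|^4\|x_\ell\|$. Together with Lemma 12, this yields
$$\frac{h_\ell}{\|x_\ell\|}\le\Big(Z_\ell\,\frac{h_{\max(\ell-n,0)}}{h_\ell}\Big)^4 .$$
The ratios on the right telescope, so
$$\prod_{\ell=1}^{L-1}\frac{h_\ell}{\|x_\ell\|}\le\Big(H^L\prod_{\ell=L-n}^{L-1}h_\ell^{-1}\Big)^4 .$$
Put $\varphi=\sqrt n\,|F(U)|=\sqrt{n/d}\,|f(U)|$. For $\ell\ge L-n$ we have $h'_\ell\le A'_\ell$, so (8) gives $h_\ell^{-1}\le Z_\ell^2/\varphi$. Moreover,
$$\varphi^{-n}\le(d/n)^{n/2}e^L\le e^{d/2+L}\le e^{2L}.$$
With $B=(e^2H^3)^4$, and by the symmetric argument for the backward pass, we conclude that
$$\prod_{\ell=1}^{L-1}\frac{h_\ell}{\|x_\ell\|}\le B^L,\qquad\prod_{\ell=1}^{L-1}\frac{h'_\ell}{\|z_\ell\|}\le B^L.\tag{9}$$

*Step 2: Euclidean norms of the gradients.* By (8), $h_\ell h'_\ell\ge\varphi/Z_\ell$. Using (9), $\|x_0\|=\|z_L\|=1$ and $\varphi\le e^L$,
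$$\prod_{\ell=1}^L\|\nabla_\ell F\|_2=\prod_{\ell=1}^{L-1}\|x_\ell\|\|z_\ell\|\ge\frac{\varphi^{L-1}}{(B^2H)^L}\ge\Big(\frac{\varphi}{eB^2H}\Big)^L .$$
AM–GM gives (3).

*Step 3: $\ell_1$ norms.* Hölder's inequality gives $\|x\|^3\le\|x\|_1\|x\|_4^2$. If $n\ge\sqrt d$, then (8) implies
$$\|x_\ell\|_1\ge\sqrt d\,\|x_\ell\|\,Z_\ell^{-2}\big(\|x_\ell\|/h_\ell\big)^2,$$
and likewise for $z_\ell$. Since $\|a\|_1,\|b\|_1\ge1$, inequality (9) gives
$$\prod_{\ell=1}^L\|\nabla_\ell F\|_1\ge d^{L-1}(BH)^{-4L}\prod_{\ell=1}^L\|\nabla_\ell F\|_2 .$$
Finally $d^{L-1}\ge(d/2)^L$, because $d<L$. Step 2 and AM–GM give (4). ∎

## B Crossing the plateau

### B.1 Behaviour of RMSprop

We use the familiar fact that RMSprop with slowly varying gradients behaves like sign descent (cf. Balles and Hennig, 2018).

**Lemma 14 (Ascent from a positive output).** Fix $A\ge1$, $\beta\in[0,1)$ and $L>d$. With probability at least $1-\varepsilon$, the following holds for every starting point with
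$$\|U^0-W\|_\infty\le Ad^{-5/2},\qquad e^{-AL/d}\le f(U^0)<1.$$
For every $\zeta\in(0,1)$ and all sufficiently small $\eta$, RMSprop reaches $|1-f|\le\zeta$ with $\eta T\le C_{\varepsilon,\beta,A}\,d^{-5/2}$.

*Proof.* Consider steps with $\eta t\le S$, where $S$ is chosen below. These iterates stay in a compact set independent of $\eta$. In this proof, $O(\cdot)$ may depend on everything except $\eta$ and $t$.

For $s\le t$ we have $|G_{s,i}|\le|G_{t,i}|+O(\eta)(t-s)$. Minkowski's inequality for the weights $(1-\beta)\beta^{t-s}$ gives $\sqrt{\nu_{t,i}}\le|G_{t,i}|+O(\eta)$. Hence $G_{t,i}^2/\sqrt{\nu_{t,i}}\ge|G_{t,i}|-O(\eta)$. Since $G_t=-(1-f)\nabla f$, Taylor's theorem shows that, while $e^{-AL/d}\le f(U^t)\le1-\zeta$,
$$\log f(U^{t+1})-\log f(U^t)\ge\eta\,\frac{\|\nabla f(U^t)\|_1}{f(U^t)}-O(\eta^2).\tag{10}$$
Choose a constant $K\ge A$ so large that
$$A+2\Gamma A\sqrt{2K}/\kappa_\varepsilon\le c_0K^{3/2}.$$

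*Case $d\ge4K^2$.* Take $n=\lfloor d/K\rfloor$, so that $n\ge d/(2K)\ge\sqrt d$, and take $S=2A\sqrt{2K}\,\kappa_\varepsilon^{-1}d^{-5/2}$. For $\eta t\le S$,
$$\|U^t-W\|_{\rm op}\le d(Ad^{-5/2}+\Gamma S)\le c_0n^{-3/2}.$$
Also $e^{-AL/d}\ge e^{-L/n}$. So (4) applies inductively. For small $\eta$, each step with $f\le1-\zeta$ increases $\log f$ by at least
$$\frac{\eta\,\kappa_\varepsilon Ld^{3/2}}{2\sqrt{2K}}=\frac\eta S\cdot\frac{AL}d .$$
Thus $f$ exceeds $1-\zeta$ within $\lceil S/\eta\rceil$ steps.

*Case $d<4K^2$.* With probability at least $1-\varepsilon$, the average of the $\|W_\ell\|_\infty$ is at most $H=C/\varepsilon$. Since $f=\langle\nabla_\ell f,U_\ell\rangle$,
$$\frac{\|\nabla f(U^t)\|_1}{f(U^t)}\ge\sum_\ell\frac1{\|U^t_\ell\|_\infty}\ge\frac L{H+A+\Gamma\eta t}.$$
If $f$ stayed at most $1-\zeta$ for $\lceil S/\eta\rceil$ steps, then for small $\eta$, (10) would increase $\log f$ by at least $\frac L{2\Gamma}\log(1+\frac{\Gamma S}{H+A})$. This exceeds $AL$ for a large constant $S$, a contradiction. As $d$ is bounded, $S\le C_{\varepsilon,\beta,A}d^{-5/2}$.

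In both cases a step changes $f$ by $O(\eta)$, so the first iterate with $f\ge1-\zeta$ satisfies $|1-f|\le\zeta$. ∎

### B.2 Correcting the sign, and proof of Theorem 7

From now on, $x_\ell$ and $z_\ell$ are evaluated at $W$. Expand $F(W+E)$ by multilinearity. If $\|E\|_{\rm op}\le\delta$, the term using $E$ at layers $\ell_0<\dots<\ell_k$ has absolute value at most
$$\delta^{k+1}\|z_{\ell_k}\|\,\|x_{\ell_0-1}\|\prod_{i=1}^k\|W_{\ell_i-1}\cdots W_{\ell_{i-1}+1}\|.\tag{11}$$
These factors are independent. The two vector norms have mean at most $1$, and the $i$-th matrix norm has mean at most $C_2\sqrt{\ell_i-\ell_{i-1}}$.

**Lemma 15 (A nearby positive output).** Let $L\ge d+2$. With probability at least $1-\varepsilon$, some $U$ satisfies $\|U-W\|_\infty\le C_\varepsilon d^{-5/2}$ and $f(U)\ge e^{-C_\varepsilon L/d}$.

*Proof.* Let $K\ge1$ and $\alpha\le c_0$ be constants chosen below. If $d<K$, replace $W_L$ by $-W_L$ when $f(W)<0$. The claim then follows from Prop. 2 and Markov's inequality for $\|W_L\|_\infty$.

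Otherwise let $n=\lfloor d/K\rfloor$, $\delta=\alpha n^{-3/2}$ and $\mu=\|z_{n+1}\|$. Perturb only the layers $2\le\ell\le n+1$, by
$$E_\ell=(\delta/d)\operatorname{sign}(z_\ell)\operatorname{sign}(x_{\ell-1})^\top .$$
Then $\|E\|_{\rm op}=\delta$. We bound the three parts of the expansion of $F(W+E)/\mu$.

The constant term satisfies $\mathbb E[|F(W)|/\mu]\le d^{-1/2}$.

The linear term is $\delta\sum_\ell s_\ell$, where $s_\ell=\|z_\ell\|_1\|x_{\ell-1}\|_1/(d\mu)$. Each $s_\ell$ is a product of independent factors: $n$ copies of $(\chi_d^2/d)^{1/2}$ and two copies of $\|\omega\|_1/\sqrt d$, with $\omega$ uniform on the sphere. We have $\|\omega\|_1^{-1/2}\le\|\omega\|_4$ and $\mathbb E\|\omega\|_4^4\le3/d$. With Prop. 2, this gives $\mathbb Es_\ell^{-1/2}\le C$. By convexity, $\mathbb E(\frac1n\sum_\ell s_\ell)^{-1/2}\le C$.

For the remaining terms use (11), in which $\|z_{\ell_k}\|/\mu$ has mean at most $1$ and is independent of the other factors. Their total expected absolute value is at most
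$$\sum_{k\ge1}(\delta n)^{k+1}(C_2\sqrt n)^k\le2C_2\alpha\,\delta n.$$

Three applications of Markov's inequality show that, with probability at least $1-\varepsilon/2$,
$$F(W+E)/\mu\ge(c_\varepsilon-C_\varepsilon\alpha)\,\alpha n^{-1/2}-C_\varepsilon d^{-1/2},$$
with constants independent of $\alpha$ and $K$. Choose $\alpha$ small and then $K$ large so that the right side is at least $d^{-1/2}$. Then $f(W+E)\ge\mu$, and Prop. 2 bounds $\mu$ from below. Finally, $\|E\|_\infty=\delta/d\le C_\varepsilon d^{-5/2}$. ∎

*Proof of Theorem 7.* The three lower bounds follow from Cor. 5 and (1). On the same event, $f(W)<1$. By (1), it remains to prove the upper bound in $\|\cdot\|_\infty$.

Take the point $U$ from Lemma 15. If $f(U)<1$, apply Lemma 14 from $U$ with $\beta=0$. For every $\zeta>0$, this gives a point with $f\ge1-\zeta$ within distance $C_\varepsilon d^{-5/2}$ of $W$, where the constant does not depend on $\zeta$. By compactness, that ball contains a point with $f\ge1$. If $f(U)\ge1$, then $U$ is already such a point. The segment from $W$ to this point meets $\mathcal Z$. Dividing $\varepsilon$ among the finitely many events completes the proof. ∎

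### B.3 Proof of Theorem 8

*Upper bound.* Sum the expectations of (11) over the first layer $\ell_0$ and the gaps $t_i=\ell_i-\ell_{i-1}$. Since $\sum_it_i\le L$, for every $\gamma>0$ we have
$$\mathbb E\max_{\|E\|_{\rm op}\le\delta}|f(W+E)|\le1+\sqrt d\,\delta L\,e^{\gamma L}\sum_{k\ge0}\Big(C_2\delta\sum_{t\ge1}\sqrt t\,e^{-\gamma t}\Big)^k .$$
The sum over $t$ is at most $C\gamma^{-3/2}$. Taking $\gamma$ to be a large constant multiple of $\delta^{2/3}$ makes the geometric series at most $2$. Also $\sqrt d\,\delta L\le(L\delta^{2/3})^{3/2}$ and $L\delta^{2/3}\ge1$. The expectation is therefore at most $\exp(CL\delta^{2/3})$, and Markov's inequality applies.

*Lower bound.* By Prop. 2, $|f(W)|\ge e^{-AL/d}$ with probability at least $1-\varepsilon/4$, for a constant $A=A(\varepsilon)\ge1$. Put $n=\lfloor(c_0/\delta)^{2/3}\rfloor$. If the constant in $\delta\ge C_\varepsilon d^{-3/2}$ is large enough, then $1\le n\le d/A$.

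Starting from $W$, follow the flow
$$\dot U_\ell=\operatorname{sign}(f)\,\nabla_\ell f/\|\nabla_\ell f\|_2$$
for time $\delta$. It is well defined because $|f|$ increases along it and $\nabla_\ell f\ne0$ wherever $f\ne0$. It stays in $\|U-W\|_{\rm op}\le\delta\le c_0n^{-3/2}$. By (3), its endpoint satisfies
$$\log|f|\ge\min\{L,\ \kappa_{\varepsilon/4}L\sqrt n\,\delta-AL/d\}\ge c_\varepsilon L\delta^{2/3}.$$
The last step uses $\sqrt n\,\delta\ge c\delta^{2/3}$ and, once more, a sufficiently large constant in $\delta\ge C_\varepsilon d^{-3/2}$. ∎
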